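# A Short Proof of Convergence to the Strict $L_\infty$ Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For data with positive weights on a finite directed acyclic graph, Stout proved that the $p$-norm isotonic regressions converge as $p\to\infty$, that a greedy algorithm computes the limit, and that the limit is the unique isotonic function whose errors, sorted from largest to smallest, are lexicographically least. We give a short, self-contained proof. Convergence follows from one comparison: the $p$-norm regression is compared with a copy of itself clipped to a narrow band around the greedy solution. No level sets, means, derivatives or subsequences are used. We also show that Stout's faster algorithm is a particular run of the greedy one, so the same proof covers it.

**Keywords:** isotonic regression; strict approximation; Pólya algorithm; supremum norm; lexicographic optimization

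**AMS Classifications:** 62G08, 41A50, 68Q25

## 1 Introduction

Isotonic regression fits an order-preserving function to data on an ordered set [1]. Under the supremum norm the best fit is often far from unique. For the unweighted sequence $4,0,1,5$, the best nondecreasing fits are $2,2,x,y$ with $2\le x\le3\le y\le7$. A natural way to choose among them is to minimize the largest remaining error, giving $x=2$, and then to do so again, giving $y=5$. Another is to take the limit of the best $p$-norm fits as $p\to\infty$.

The main theorem of Stout [2, Theorems 3.1 and 3.2] says that the limit exists and that the two choices agree. The result is called the *strict* isotonic regression. The algorithms in [2] and those of Kyng, Rao and Sachdeva [3] compute it by way of this theorem.

The difficulty is that for large $p$ the largest errors swamp the $p$-norm. To learn anything about the smaller ones, we need a competitor that agrees *exactly* with the $p$-norm fit where the errors are large, so that those terms cancel. It must also be isotonic and close to the proposed limit. Clipping provides all three properties at once.

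Section 2 sets up the notation. Section 3 proves the theorem and then compares the proof with earlier ones. Section 4 treats the faster algorithm, and Section 5 notes an extension.

## 2 Basics

Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n$ vertices, and write $u\preceq v$ if $u=v$ or there is a path from $u$ to $v$. A function $g:V\to\mathbb R$ is *isotonic* if $u\preceq v$ implies $g(u)\le g(v)$. Pointwise maxima, minima and averages of isotonic functions are isotonic, as are their translates by constants.

The data are values $f(v)$ with weights $w(v)>0$. For a real $r$ and a nonempty $X\subseteq V$, put

$$\operatorname{err}(r,v)=w(v)\,|r-f(v)|,\qquad \operatorname{err}_X(g)=\max_{v\in X}\operatorname{err}(g(v),v).$$

An *$L_\infty$ isotonic regression* is an isotonic function minimizing $\operatorname{err}_V$. For $1<p<\infty$, let $\hat f_p$ be the isotonic function minimizing $\sum_v\operatorname{err}(g(v),v)^p$. In the terminology of [2], this is the $L_p$ isotonic regression of $(f,w^p)$.

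Positivity of the weights is implicit in [2], whose construction divides by them, and $\hat f_p$ need not be determined at a vertex of weight zero. If such vertices are present, the results apply to the remaining vertices with the induced order, since every isotonic function on those extends to $V$.

### 2.1 Windows

Following [2], a system of *windows* assigns an interval $[L(v),H(v)]$ to each vertex. A function $g$ *fits* if $L\le g\le H$, and the windows are *feasible* if some isotonic function fits. Define

$$B(v)=\max_{u\preceq v}L(u),\qquad T(v)=\min_{u\succeq v}H(u).$$

These functions are isotonic, with $L\le B$ and $T\le H$. For every isotonic $g$ and every $\delta\ge0$,

$$L-\delta\le g\le H+\delta\quad\Longrightarrow\quad B-\delta\le g\le T+\delta. \tag{1}$$

Indeed, $g(v)\ge g(u)\ge L(u)-\delta$ whenever $u\preceq v$, and the upper bound is symmetric. Thus feasible windows have $B\le T$. Conversely, if $B\le T$ then $B$ fits.

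## 3 Strict Isotonic Regression

The *strict isotonic regression* is

$$\operatorname{Strict}(f,w)=\lim_{p\to\infty}\hat f_p .$$

We show that this limit exists and is the output $R$ of Algorithm A.

```
all vertices are free
for stage s = 1, 2, ..., while some vertex is free
    the window of a fixed vertex v is the single point R(v)
    the window of a free vertex v is [f(v) − ε/w(v), f(v) + ε/w(v)]
    set ε to ε_s, the least ε ≥ 0 making the windows feasible
    call a free vertex v forced if B(v) = T(v)
    fix one or more forced vertices v, setting R(v) = B(v)
end for
```

**Algorithm A:** The greedy construction of $R$

This is Stout's Algorithm A, except that his version fixes all forced vertices at each stage. The results below hold for any choices, which will be useful in Section 4. The *windows of stage $s$* are those with $\epsilon=\epsilon_s$, before that stage fixes anything.

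### 3.1 The Greedy Regression

The two facts in this subsection are proved along the lines of [2, Section 3.1].

**Lemma 3.1** *Algorithm A is well defined and has at most $n$ stages. Its output $R$ is isotonic and fits the windows of every stage.*

**Proof:** Since $B$ and $T$ are continuous in $\epsilon$, the feasible values of $\epsilon\ge0$ form a closed set. At stage 1 this set is nonempty, because a constant function fits when $\epsilon$ is large. At stage $s+1$ it contains $\epsilon_s$, because by (1) an isotonic function that fits at stage $s$ already takes the values which that stage fixes. So each $\epsilon_s$ exists, $\epsilon_{s+1}\le\epsilon_s$, and the windows only shrink.

If a stage had no forced vertex, the isotonic function $(B+T)/2$ would fit and lie strictly inside the window of every free vertex, contradicting the minimality of $\epsilon_s$. So there are at most $n$ stages. In the last one every free vertex is forced, so by (1) the isotonic function that fits is $R$. It then fits the earlier windows as well. $\square$

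Let $N_g(C)$ be the number of vertices at which $g$ has error at least $C$. As in [2], write $g<_{(f,w)}h$ if, for some $C>0$, we have $N_g(C)<N_h(C)$ and $N_g(D)=N_h(D)$ for all $D>C$. This is the lexicographic order on errors sorted from largest to smallest.

**Theorem 3.1** *For any finite DAG and data $(f,w)$ with positive weights, $R<_{(f,w)}g$ for every isotonic $g\ne R$. Thus $R$ is the unique minimum of $<_{(f,w)}$, and in particular an $L_\infty$ isotonic regression.*

**Proof:** Let $X$ be the set where $g\ne R$, and let $s$ be the first stage that fixes a vertex of $X$. All of $X$ is free when this stage begins. By (1), $g$ does not fit its windows. Since $R$ does fit them, $g$ misses a window in $X$, and so

$$\operatorname{err}_X(g)>\epsilon_s\ge\operatorname{err}_X(R).$$

The two functions agree outside $X$, so $C=\operatorname{err}_X(g)$ satisfies the definition. $\square$

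### 3.2 Convergence

**Theorem 3.2** *For any finite DAG and data $(f,w)$ with positive weights, $\hat f_p\to R$ as $p\to\infty$. That is, $\operatorname{Strict}(f,w)$ exists and equals $R$.*

**Proof:** We use induction on the stages. Let $F$ and $U$ be the sets of fixed and free vertices at the start of stage $s$, and assume that

$$\eta_p=\max_{v\in F}|\hat f_p(v)-R(v)|\to0 .$$

At stage 1, $F$ is empty and we take $\eta_p=0$. Clip $\hat f_p$ to within $\eta_p$ of $R$:

$$g_p=\max\bigl\{R-\eta_p,\ \min\{\hat f_p,\ R+\eta_p\}\bigr\}.$$

Then $g_p$ is isotonic, equals $\hat f_p$ on $F$, and tends to $R$ on all of $V$. By the optimality of $\hat f_p$, after cancelling the terms in $F$,

$$\sum_{v\in U}\operatorname{err}(\hat f_p(v),v)^p\le\sum_{v\in U}\operatorname{err}(g_p(v),v)^p .$$

Taking $p$th roots and using Lemma 3.1,

$$\operatorname{err}_U(\hat f_p)\ \le\ n^{1/p}\operatorname{err}_U(g_p)\ \longrightarrow\ \operatorname{err}_U(R)\ \le\ \epsilon_s .$$

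So $\hat f_p$ misses the windows of stage $s$ by at most some $\delta_p\to0$: on $U$ by this inequality, and on $F$ by assumption. By (1), $B-\delta_p\le\hat f_p\le T+\delta_p$. At the vertices fixed in stage $s$ we have $B=T=R$, so $\hat f_p\to R$ there too. $\square$

### 3.3 Earlier Proofs

Convergence of $\hat f_p$ goes back to Ubhaya [4], whose proof is described in [2] as a more complicated argument with level sets. Stout's proof of Theorem 3.2 has four parts:

1. The means of the upper and lower subsets of each level set of $R$ satisfy certain inequalities, as do those of $\hat f_p$.
2. These inequalities determine the function, by an alternating construction with two families of level sets.
3. The $L_p$ mean of every subset tends to its $L_\infty$ mean.
4. The uniqueness argument is repeated with an error term.

None of these is needed above. The existence of the limit can also be deduced from part 3 and the max-min formula for isotonic regression [5, 6]. That route requires a proof of the formula, and a further argument identifying the limit with $R$.

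In approximation theory the lexicographic minimum is Rice's strict approximation [7]. Descloux [8] proved that best $p$-norm approximations from a subspace converge to it, and Huotari and Li [9] proved convergence for the closed convex sets they call totally tubular.

The argument closest to ours in outline is that of Abernethy, Schapire and Syed [10], for exponential loss on polytopes. They show that the minimizer nearly solves each round of a greedy algorithm. They then need a separate stability theorem for that algorithm, proved by semicontinuity and a subsequence argument, and they show that stability fails for some compact convex sets. On a polyhedron one can also take a cluster point of the minimizers and translate them toward the claimed limit. This needs an a priori bound, a subsequence, and separate treatment of tight and slack constraints.

Working stage by stage and cancelling common terms are ideas from this literature, and truncation is a standard device. The contribution here is the choice of $g_p$, which replaces the stability analysis with one explicit competitor that is visibly isotonic. We have not seen it used for this theorem.

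## 4 The Faster Algorithm

Stout's Algorithm B [2, Section 4.2] works on the transitive closure of $G$. It keeps records $(e,c,u,v)$ in a priority queue keyed on $e$. Call a record *live* if $u$ is free and $v$ is either free or fixed at the value $c$. The algorithm is restated below. (In line 19 of the original we read $\operatorname{succ}(v)$ as $\operatorname{succ}(u)$, as the comment on that line indicates.)

```
1. all vertices are free; insert (0, f(v), v, v) for every v
2. for all x ≺ y with f(x) > f(y)
3.     e = (f(x) − f(y)) / (1/w(x) + 1/w(y));  c = f(x) − e/w(x)
4.     insert (e, c, x, y) and (e, c, y, x)
5. while some vertex is free
6.     extract records of largest key until one, (e, c, u, v), is live
7.     fix u, setting S(u) = c
8.     for all x with (x ≺ u and f(x) > c) or (u ≺ x and f(x) < c)
9.         insert (err(c, x), c, x, u)
```

**Algorithm B:** Computing $S=\operatorname{Strict}(f,w)$ with a priority queue

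**Theorem 4.1** *Given the transitive closure of a finite DAG, with $m'$ edges, and data $(f,w)$ with positive weights, Algorithm B computes $\operatorname{Strict}(f,w)$ in $O((n+m')\log(n+m'))$ time. This is $O(m'\log m')$ if there are no isolated vertices.*

**Proof:** By Theorem 3.2, correctness follows if each pass of the while loop is a stage of Algorithm A. Suppose this holds for the first $s-1$ passes.

The feasibility condition $B\le T$ says that $L(x)\le H(y)$ for all $x\preceq y$. Call a pair a *conflict* if its inequality fails at $\epsilon=0$. By Lemma 3.1, a conflict includes a free vertex. Hence, as $\epsilon$ grows, $L(x)$ and $H(y)$ meet at some value $c$ when $\epsilon$ reaches some $e>0$, and the inequality holds from then on. So $\epsilon_s$ is the largest such $e$, or $0$ if there are no conflicts.

Each conflict has a live record listing its $e$, its $c$ and its two vertices. Line 4 created it if both vertices are free, and line 9 if one is fixed. Conversely, each live record with $u\ne v$ describes a conflict in this way. (A record from line 4 whose $v$ has been fixed at $c$ duplicates one from line 9.) Each free vertex also has its live record from line 1. All live records are still in the queue, since an extracted record is never live after its pass.

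Therefore line 6 selects a record with $e=\epsilon_s$. Write its vertices as $x\preceq y$, so that $x\preceq u\preceq y$. At $\epsilon=e$ we have $L(x)=c=H(y)$, including when the record is from line 1. Hence $c\le B(u)\le T(u)\le c$, so $u$ is forced and line 7 gives it the correct value.

Each vertex creates one record in line 1. Each edge of the closure is examined a bounded number of times and creates at most four records. A binary heap gives the stated time. $\square$

A similar freedom in the order of fixing vertices is used for Lipschitz extensions on graphs in [11].

## 5 Final Remarks

Section 3 never uses convexity of the error or uniqueness of $\hat f_p$. Suppose only that each $\operatorname{err}(\cdot,v)$ is continuous, vanishes at $f(v)$, and increases strictly and without bound as its argument moves away from $f(v)$ in either direction. Take the window of a free vertex to be $\{r:\operatorname{err}(r,v)\le\epsilon\}$. Its endpoints are continuous in $\epsilon$, so the proofs of Lemma 3.1 and Theorems 3.1 and 3.2 apply unchanged, for any choice of minimizers $\hat f_p$. Stout remarked that his algorithms extend to penalties of this kind [2, Section 6], and the clipping argument shows that the limit theorem extends with them.

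## References

1. Robertson, T., Wright, F.T., Dykstra, R.L.: *Order Restricted Statistical Inference*. Wiley (1988).
2. Stout, Q.F.: Strict $L_\infty$ isotonic regression. *J. Optim. Theory Appl.* 152, 121–135 (2012).
3. Kyng, R., Rao, A., Sachdeva, S.: Fast, provable algorithms for isotonic regression in all $\ell_p$-norms. arXiv:1507.00710 (2015).
4. Ubhaya, V.A.: Isotone optimization, I, II. *J. Approx. Theory* 12, 146–159, 315–331 (1974).
5. Robertson, T., Wright, F.T.: Algorithms in order restricted statistical inference and the Cauchy mean value property. *Ann. Statist.* 8, 645–651 (1980).
6. Jordan, A.I., Mühlemann, A., Ziegel, J.F.: Optimal solutions to the isotonic regression problem. arXiv:1904.04761 (2019).
7. Rice, J.R.: Tchebycheff approximation in a compact metric space. *Bull. Amer. Math. Soc.* 68, 405–410 (1962).
8. Descloux, J.: Approximations in $L^p$ and Chebyshev approximations. *J. Soc. Indust. Appl. Math.* 11, 1017–1026 (1963).
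9. Huotari, R., Li, W.: Continuity of metric projection, Pólya algorithm, strict best approximation, and tubularity of convex sets. *J. Math. Anal. Appl.* 182, 836–856 (1994).
10. Abernethy, J., Schapire, R.E., Syed, U.: Lexicographic optimization: algorithms and stability. arXiv:2405.01387 (2024).
11. Kyng, R., Rao, A., Sachdeva, S., Spielman, D.A.: Algorithms for Lipschitz learning on graphs. arXiv:1505.00290 (2015).
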